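\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{A projector-free proof of the coupling-independent spectral bound\\
for multiphysics physics-informed neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong coupling between equations makes physics-informed neural networks (PINNs) hard to train. Park, Kim and Hong explained this by a spectral contrast: the neural tangent kernel has largest eigenvalue $\Omega(\gamma^2)$ at coupling strength $\gamma$, while block-diagonal Gauss--Newton (GN) preconditioning keeps that eigenvalue at most $S$, the number of networks. Their proof of the GN bound rests on a lemma that splits the kernel into orthogonal projectors. We prove the same bound, with no rank assumption and no lemma, by expanding one sum of $S$ squares. The sum is the classical loss of multiset canonical correlation analysis; the simplification is to evaluate it at a single point instead of minimizing it. We also shorten the accompanying iteration lower bound for diagonal preconditioners. The shorter argument raises the bound for adaptive preconditioners from $\Omega(\gamma)$ to $\Omega(\gamma^2)$ whenever the steps stay a fixed fraction below the stability limit.
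\end{abstract}

\section{Introduction}

PINNs \citep{raissi} solve partial differential equations (PDEs) by minimizing squared residuals. After linearization, their training is governed by the neural tangent kernel (NTK) \citep{jacot,wang}, whose largest eigenvalue limits the learning rate. For coupled systems, Park, Kim and Hong \citep{park} showed that this eigenvalue grows at least quadratically with the coupling strength. Their main theorem \citep[Theorem~2]{park} states that block-diagonal GN preconditioning caps it at the number of networks $S$, whatever the PDE.

The matrix inequality behind that theorem is classical, and we know three routes to it. The first writes the kernel as a sum of $S$ orthogonal projectors. This is the route of \citep{park}, and it is standard for block Jacobi and additive Schwarz methods \citep{elfving,xu}. The second starts from Hayashi's pinching inequality \citep{hayashi,winter}, which bounds a positive semidefinite matrix by $S$ times its block diagonal, and transfers the bound from parameter space to residual space.

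The third route is the closest to ours. In MAX-VAR canonical correlation analysis and in homogeneity analysis \citep{carroll,kettenring,vanderburg}, one minimizes $\sum_k\|v-J_kx_k\|^2$ over a unit vector $v$ and coefficient vectors $x_k$. The minimum is known to be $S$ minus the top eigenvalue. The usual derivation \citep{fu,karakasis} solves a least-squares problem for each $x_k$ and thereby returns to the projectors.

In this note, we aim to (i) prove the main theorem without any of these intermediate results and (ii) reduce the longest proof in \citep{park}, the lower bound for diagonal preconditioners, to one estimate on matrix columns.

\textbf{Contributions.}\;
(1)~We prove the GN bound by one substitution in the MAX-VAR loss (\cref{thm:gn}). The proof uses only that the pseudoinverse $H^+$ is symmetric and satisfies $H^+HH^+=H^+$.
(2)~We give a shorter proof of the diagonal lower bound (\cref{prop:diag}).
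(3)~We extend the quadratic lower bound from fixed to adaptive diagonal preconditioners under a step-size margin (\cref{cor:adaptive}), and show that the margin cannot be dropped.
No result of \citep{park} is used in any proof.

\section{Background}

A multiphysics PINN evaluates $M$ PDE residuals at $N_r$ collocation points, giving a vector $r(\theta)\in\mathbb{R}^n$ with $n=MN_r$. Let $J\in\mathbb{R}^{n\times p}$ be its Jacobian. For the loss $\frac12\|r\|^2$ and a positive semidefinite preconditioner $P$, the update $\theta\leftarrow\theta-\eta PJ^\top r$ linearizes to
\[
  r_{t+1}=(I-\eta\,JPJ^\top)\,r_t .
\]
The stability limit for the learning rate is therefore $2/\lmax(JPJ^\top)$. Gradient descent (GD) takes $P=I$, Adam-type methods take $P$ diagonal, and block-diagonal GN inverts one Gram matrix per network. A positive diagonal matrix $\Lambda$ of loss weights replaces $(r,J)$ by $(\Lambda^{1/2}r,\Lambda^{1/2}J)$.

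\section{Theoretical Analysis}

\subsection{Setup and Notation}

Norms are Euclidean for vectors and spectral for matrices. The two assumptions are those of \citep{park}.

\begin{assumption}[Segregated networks]
\label{asm:seg}
The parameters form $S\geq1$ disjoint groups, so that $J=[\,J_1\ \cdots\ J_S\,]$ with $J_k\in\mathbb{R}^{n\times p_k}$.
\end{assumption}

\begin{assumption}[Linear coupling]
\label{asm:lin}
Some off-diagonal residual--network block of $J$ equals $\gamma C$, where $\gamma>0$ and the matrix $C\neq0$ does not depend on $\gamma$.
\end{assumption}

The standard NTK, the block-diagonal GN matrix and the preconditioned NTK are
\[
  K=JJ^\top,\qquad
  H=\operatorname{blkdiag}(J_1^\top J_1,\ldots,J_S^\top J_S),\qquad
  K_P=JH^+J^\top .
\]
Thus, for a parameter vector $x=(x_1,\ldots,x_S)$,
\begin{equation}
  Jx=\sum_k J_kx_k,\qquad x^\top Hx=\sum_k\|J_kx_k\|^2 .
  \label{eq:defs}
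\end{equation}
The pseudoinverse $H^+$ is obtained from the symmetric matrix $H$ by inverting its nonzero eigenvalues. It is therefore symmetric, with $H^+HH^+=H^+$ and $HH^+H=H$.

\subsection{Coupling Inflates the Standard NTK}

\begin{theorem}[GD spectral bound; Theorem~1 of \citep{park}]
\label{thm:gd}
Under \cref{asm:seg,asm:lin}, $\lmax(K)\geq\gamma^2\|C\|^2$. The stability limit of GD is therefore $O(1/\gamma^2)$.
\end{theorem}

\begin{proof}
Deleting rows and columns cannot increase the norm of a matrix, so $\lmax(K)=\|J\|^2\geq\|\gamma C\|^2$.
\end{proof}

This is the submatrix argument of \citep{park}, applied to $J$ instead of $K$.

\subsection{A Sum of Squares Bounds the Preconditioned NTK}

We now prove the main theorem. The blocks $J_k$ are arbitrary matrices, so no condition is placed on their ranks, the PDE, the coupling or the parameterization.

\begin{theorem}[GN spectral bound; Theorem~2 of \citep{park}]
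\label{thm:gn}
Under \cref{asm:seg}, $\lmax(K_P)\leq S$.
\end{theorem}

\begin{proof}
Let $K_Pv=\lambda v$ with $\|v\|=1$, and put $x=H^+J^\top v$. Then $v^\top Jx=\lambda$ and $x^\top Hx=v^\top JH^+HH^+J^\top v=\lambda$. Hence
\[
  0\;\leq\;\sum_{k=1}^S\|v-J_kx_k\|^2\;=\;S-2\,v^\top Jx+x^\top Hx\;=\;S-\lambda .\qedhere
\]
\end{proof}

\begin{remark}[Weights, layers and inexact preconditioners]
\label{rem:ext}
Applying \cref{thm:gn} to $\Lambda^{1/2}J$ covers all loss weights. Splitting each network into its $L$ layers gives the bound $SL$ for layer-wise GN, which is the idealization of the SOAP optimizer in \citep[Proposition~1]{park}. More generally, let $P$ be symmetric with $PHP\preceq\kappa P$ for some $\kappa>0$. For a unit eigenvector $v$ of $JPJ^\top$ with eigenvalue $\lambda$, the choice $x=PJ^\top v/\kappa$ gives $x^\top Hx\leq\lambda/\kappa=v^\top Jx$. The same sum of squares then yields $\lambda\leq\kappa S$.
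\end{remark}

The case of equality is settled in \cref{app:equality}.

\subsection{Why Diagonal Preconditioners Remain Slow}
\label{sec:diag}

For one-way coupling, as in thermoelasticity, there are two residual blocks $\mathcal{R}_T,\mathcal{R}_u$ and two networks, with $J=[\,J_T\ J_u\,]$. The columns of $J_u$ vanish on $\mathcal{R}_T$. The columns of $J_T$ are $c_j=(\alpha_j,\gamma\beta_j)$, $j\in T$, and as in \citep{park} we assume $\|\beta_j\|\geq b_{\min}>0$. Set
\[
  A=\sum_{j\in T}\|\alpha_j\|^2,\qquad \delta=\frac{A}{\gamma^2b_{\min}^2},
\]
with the convention $1/0=\infty$. Let $\Pi_T$ set the $\mathcal{R}_u$ coordinates to zero.

Fix $0<\omega\leq2$ and a unit vector $r_0$ supported on $\mathcal{R}_T$. For arbitrary positive diagonal matrices $D_t$, which may depend on the iterates, consider
\begin{equation}
  r_{t+1}=(I-\eta_tK^{(t)})\,r_t,\qquad
  K^{(t)}=JD_t^{-1}J^\top,\qquad
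  0\leq\eta_t\leq\omega/\lmax(K^{(t)}).
  \label{eq:iter}
\end{equation}
Write $\rho_t=\langle r_0,r_t\rangle$. We say that \emph{halving} occurs at time $t$ if $\|\Pi_Tr_t\|\leq\frac12$. Since $\rho_t=\langle r_0,\Pi_Tr_t\rangle\leq\|\Pi_Tr_t\|$, halving forces $\rho_t\leq\frac12$.

\begin{proposition}[Diagonal lower bound; Proposition~4 of \citep{park}]
\label{prop:diag}
For the iteration \eqref{eq:iter}:
\begin{enumerate}
\item[(i)] If $D_t$ and $\eta_t$ are constant, $\omega=1$ and $\delta\leq1$, then $\rho_t\geq(1-\delta)^t$. Halving requires $t\geq1/(2\delta)=\Omega(\gamma^2)$.
\item[(ii)] In all cases, $\rho_t\geq1-2t\sqrt\delta$. Halving requires $t\geq1/(4\sqrt\delta)=\Omega(\gamma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $G_t=\sqrt{\eta_t}\,JD_t^{-1/2}$, so that $r_{t+1}=(I-G_tG_t^\top)r_t$ and $\|G_t\|^2\leq\omega$. Each column $g_j$ of $G_t$ is a multiple of the corresponding column of $J$ and has squared length at most $\omega$. Therefore
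\begin{equation}
  \|G_t^\top r_0\|^2\;\leq\;\sum_j\|\Pi_Tg_j\|^2\;\leq\;\omega\sum_{j\in T}\frac{\|\alpha_j\|^2}{\|c_j\|^2}\;\leq\;\omega\delta .
  \label{eq:column}
\end{equation}

\emph{Case (i).}\; The matrix $Q=I-G_0G_0^\top$ is positive semidefinite. Jensen's inequality in its eigenbasis gives $\rho_t=r_0^\top Q^tr_0\geq(r_0^\top Qr_0)^t\geq(1-\delta)^t\geq1-t\delta$.

\emph{Case (ii).}\; Each $I-G_sG_s^\top$ has norm at most $1$, so $\|r_s\|\leq1$. Summing the increments,
\begin{equation}
  1-\rho_t=\sum_{s<t}\langle G_s^\top r_0,\,G_s^\top r_s\rangle
  \;\leq\;\sqrt{\omega\delta}\,\sum_{s<t}\|G_s^\top r_s\| .
  \label{eq:telescope}
\end{equation}
Each norm in the last sum is at most $\sqrt\omega$, and $\omega\leq2$.
\end{proof}

The Jensen and telescoping steps come from \citep{park}. The condition $\delta\leq1$ is not written there, but the inequality in (i) needs a restriction of this kind: for $\delta>2$ it would give $\rho_2>1$. The halving count in \citep{park} is $(\ln2)/(2\delta)$ for $\delta\leq\frac12$, which (i) implies.

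Estimating the sum in \eqref{eq:telescope} as a whole gives more.

\begin{corollary}[Quadratic bound for adaptive diagonals]
\label{cor:adaptive}
If $\omega<2$, then for every sequence $D_t$, halving requires
\[
  t\;\geq\;\frac{2-\omega}{3\omega}\cdot\frac{\gamma^2b_{\min}^2}{A}.
\]
\end{corollary}

\begin{proof}
Expanding the square gives $\|r_{s+1}\|^2\leq\|r_s\|^2-(2-\omega)\|G_s^\top r_s\|^2$. Hence $(2-\omega)\sum_{s<t}\|G_s^\top r_s\|^2\leq1-\|r_t\|^2\leq1-\rho_t^2$. By \eqref{eq:telescope} and the Cauchy--Schwarz inequality,
\[
  (1-\rho_t)^2\;\leq\;\frac{\omega\delta t}{2-\omega}\,(1-\rho_t^2).
\]
If $\rho_t\leq\frac12$, then $1-\rho_t^2\leq3(1-\rho_t)^2$, and so $3\omega\delta t\geq2-\omega$.
\end{proof}

\begin{remark}[Loss weights]
Weights $\lambda_T,\lambda_u>0$ replace $A$ by $\lambda_TA$ and $b_{\min}^2$ by $\lambda_ub_{\min}^2$. All the bounds of this subsection therefore hold with $\delta\lambda_T/\lambda_u$ in place of $\delta$. This recovers \citep[Corollary~1]{park}, including its trace inequality, because the first sum in \eqref{eq:column} equals $\eta_t\operatorname{trace}(\Pi_TK^{(t)}\Pi_T)$.
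\end{remark}

\section{Discussion}

\textbf{What is removed from the main proof.}\; \Cref{tab:compare} lists the steps of each route to \cref{thm:gn}. The projector proof is short on the page because its central step, that $J_k(J_k^\top J_k)^+J_k^\top$ is an orthogonal projector, is quoted from matrix analysis. Our proof neither quotes nor proves that fact, and it does not need to know that $H^+$ is block-diagonal. The vector $J_kx_k$ is indeed a projection of $v$, but the argument uses only the single scalar equality $x^\top Hx=v^\top Jx$. This is why it applies unchanged in \cref{rem:ext}, where the kernel need not be a sum of projectors.

\begin{table}[ht]
\caption{Steps used to prove $\lmax(K_P)\leq S$.}
\label{tab:compare}
\centering
\small
\begin{tabular}{@{}lp{0.7\textwidth}@{}}
\toprule
Route & Steps \\
\midrule
Projectors \citep{park} & Split $H^+$ into block pseudoinverses; identify each summand as an orthogonal projector; use that projectors are contractions; add the Rayleigh quotients. \\
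Pinching \citep{hayashi,winter} & Prove $J^\top J\preceq SH$; multiply by $JH^+$ and its transpose; simplify to $K_P^2\preceq SK_P$; pass to eigenvalues. \\
MAX-VAR \citep{fu,karakasis} & Solve $S$ least-squares problems; substitute the resulting projectors into the loss; optimize over $v$. \\
This note & Substitute $x=H^+J^\top v$; expand one sum of squares. \\
\bottomrule
\end{tabular}
\end{table}

\textbf{What is removed from the diagonal bound.}\; In \citep{park}, a block trace is compared with $\lmax$ through a convex combination of the diagonal entries, and the adaptive case also uses the operator inequality $K^2\preceq\lmax K$. Factoring the step as $I-G_tG_t^\top$ reduces both to \eqref{eq:column}: diagonal scaling cannot turn a column, and stability caps its length.

\textbf{Limitations.}\; The known proofs of \cref{thm:gn} are already short, so the saving is one lemma and a few lines. Neither the inequality nor the relation between the loss and the eigenvalue is new. Our claim concerns only the economy of the derivation, and we cannot exclude that the same direct substitution appears somewhere in the multivariate statistics literature. As in \citep{park}, the iteration bounds concern linearized dynamics without momentum. We do not verify the hypothesis of \cref{rem:ext} for the preconditioner that SOAP actually computes.

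\section{Conclusion}

Every eigenvalue of the GN-preconditioned kernel falls short of $S$ by an explicit sum of squares, and writing down that sum proves the coupling-independent bound. For diagonal preconditioners under one-way coupling, a single column estimate yields both known iteration bounds. It also shows that adaptation cannot beat the quadratic count unless the steps approach the stability limit.

\appendix

\section{Supplementary Proofs}

Nothing in this appendix is needed for the proofs above.

\subsection{Equality in \cref{thm:gn}}
\label{app:equality}

We have $\lmax(K_P)=S$ exactly when the column spaces of the $J_k$ share a unit vector. If $\lambda=S$, every square in the proof of \cref{thm:gn} vanishes, so $v=J_kx_k$ for all $k$. Conversely, let $v=J_ky_k$ for all $k$, with $\|v\|=1$. Then $J^\top v=Hy$, and
\[
  v^\top K_Pv=y^\top HH^+Hy=y^\top Hy=S .
\]
If every $J_k$ has full row rank, this holds for every unit $v$, and $K_P=SI$.

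\subsection{Block GN under One-way Coupling}

In \citep{park}, the $O(1)$ iteration count for block GN is deduced from $K_P=SI$. That identity fails in the setting of \cref{sec:diag}, because $r_0$ is not in the column space of $J_u$. The count remains valid if $r_0=J_Ty$ for some $y$, in particular if $J_T$ has full row rank.

To see this, put $z=(y,0)$. Since $J_u^\top r_0=0$, we have $J^\top r_0=Hz$. The vector $z-H^+Hz$ lies in $\ker H$, and $\ker H\subseteq\ker J$ by \eqref{eq:defs}. Hence $K_Pr_0=JH^+Hz=Jz=r_0$, and one step with $\eta=1/S=\frac12$ halves the residual for every $\gamma$.

\subsection{The Margin in \cref{cor:adaptive} Is Necessary}

The example uses the two-reflection rotation familiar from Grover's algorithm \citep{grover}. Let $\gamma\geq2$, $r_0=(1,0)^\top$ and
\[
  J=\begin{pmatrix}1&0\\ \gamma&1\end{pmatrix},\qquad
  F(W)=I-\frac{2\,JWJ^\top}{\lmax(JWJ^\top)} .
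\]
Here $A=b_{\min}=1$, and $F(D^{-1})$ is a step of \eqref{eq:iter} with $\omega=2$. For $W=\operatorname{diag}(1,0)$ and $W=\operatorname{diag}(0,1)$, the matrices $F(W)$ are reflections whose normals are the two columns of $J$. These columns meet at the angle $\varphi=\arctan(1/\gamma)$, so alternating the reflections gives $\|\Pi_Tr_{2m}\|=|\cos2m\varphi|$.

Since $2\varphi<\pi/3$, some $m$ satisfies $\pi/3<2m\varphi<2\pi/3$. Then $\|\Pi_Tr_{2m}\|<\frac12$ with $2m=O(\gamma)$. By continuity of $F$, the strict inequality persists when the zero diagonal entries of $W$ are replaced by sufficiently small positive numbers. The order $\gamma$ in \cref{prop:diag}(ii) is therefore attained at $\omega=2$.

\subsection{The Two Adam Kernels}

For completeness, we record the remaining spectral bounds \citep[Propositions~2 and~3]{park}, with essentially the original arguments. Discard the zero columns of $J$, let $c_j$ be the remaining ones, and put $D=\operatorname{diag}(\|c_j\|^2)$, with block $D_k$ for network $k$.

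Suppose that each network retains $p_k>n$ columns. The $n\times n$ matrix $J_kD_k^{-1}J_k^\top$ has trace $p_k>n$, so it is not a projector. The sum $JD^{-1}J^\top$ has trace $p=\sum_kp_k$, so its largest eigenvalue is at least $p/n>S$.

The columns of $JD^{-1/4}$ have squared lengths $\|c_j\|$, whence
\[
  \max_j\|c_j\|\;\leq\;\lmax(JD^{-1/2}J^\top)\;\leq\;\sum_j\|c_j\| .
\]
Under \cref{asm:lin}, the left side is at least $\gamma$ times the largest column norm of $C$. If $J$ is also affine in $\gamma$, the right side is $O(\gamma)$, and the eigenvalue is $\Theta(\gamma)$.

\end{document}
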